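# Optimal Class Ratio Estimation from Private Label Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Class ratio estimation asks for the class proportions behind an unlabeled set of instances. Iyer, Nath and Sarawagi bounded its error when the training sets are labeled only by class counts, which may be perturbed for privacy. Their bound does not tend to zero as sets are added, and it comes with no lower bound. We give matching upper and lower bounds, with and without privacy. Let $\kappa$ measure the separation of the classes and $v$ the diversity of the training proportions. A set of size $n_i\ge 4/v$ released with $\epsilon_i$-label privacy is worth $m_i=\min\{a_i,b_i,a_ib_i\}$, where $a_i=\kappa^2n_iv$ and $b_i=\epsilon_i^2n_i^2v$. Laplace noise and a new estimator achieve squared error of order $1/\sum_i m_i+1/(\kappa^2n_u)$ on a test set of size $n_u$. For any fixed number $c\ge3$ of classes this is optimal when no set dominates the sum, even among mechanisms that see all instances and all earlier releases.

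## 1. INTRODUCTION

Hospitals and electoral districts often report how many people fall in each category without saying who does. An analyst who collects such reports, together with the features of the people, may want to predict the proportions in a new population. Iyer, Nath and Sarawagi [12] formalized this problem, proved an error bound for a kernel estimator, and proposed a privacy mechanism for the counts. We ask how small the error can be made, and which mechanism makes it so.

We begin with exact counts. The bound of [12] contains the square of an inverse singular value, and it tends to zero only if every set grows. We replace it by a bound that has neither defect, and we prove a matching lower bound.

We then turn to private counts, which are our main subject. Now both the mean feature vector and the reported proportions of a set are noisy, and either noise can exceed the signal. The optimal error has a term for each noise and a third term for their product.

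Our contributions are:

1. An error bound for arbitrary set sizes and proportions (Theorem 1). Its rate is minimax up to absolute constants once the data are sufficiently informative, and up to a factor of order $c$ in general (Theorem 2).
2. An estimator for Laplace-perturbed counts, with a different size and privacy level for each set (Theorem 3(a)). It needs no minimum signal-to-noise ratio in any one set.
3. A matching lower bound over sequentially interactive $(\epsilon,\delta)$-private mechanisms with small $\delta$ (Theorem 3(b)). No logarithmic factor is lost.

Section 2 treats exact counts and Section 3 private counts. Sections 4 and 5 discuss related work and what remains open.

## 2. CLASS RATIO ESTIMATION FROM EXACT COUNTS

### 2.1 Problem statement

There are $c\ge2$ classes with unknown distributions $P_1,\dots,P_c$ on $\mathcal X$. Write $\Delta_c$ for the probability simplex, $e_y$ for its vertices, and $\mathbb T=\{\theta\in\mathbb R^c:\mathbf 1^\top\theta=0\}$. We use the sampling model of [12].

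**(A1)** Training set $i\in\{1,\dots,M\}$ has $n_i$ pairs $(x_{ij},y_{ij})$, with $y_{ij}\sim\rho_i\in\Delta_c$ and $x_{ij}\sim P_{y_{ij}}$. The test set $U$ has $n_u$ pairs drawn likewise with proportions $\rho_u$. All pairs are independent.

We observe all instances and the vector $\eta_i$ of class counts of each training set, and we wish to estimate $\rho_u$. Put $\hat\rho_i=\eta_i/n_i$.

Fix a feature map $\Phi$ into a separable Hilbert space, with $\|\Phi\|\le1$. Let $\hat\Phi_i$ and $\hat\Phi_U$ be its averages over set $i$ and over $U$. Let $\mu$ be the linear map with $\mu e_y=\mathbb E_{P_y}\Phi$. For some $\kappa\in(0,1]$ we assume:

**(A2)** $\operatorname{sep}(\mu):=\min\{\|\mu\theta\|:\theta\in\mathbb T,\ \|\theta\|=1\}\ge\kappa$.

Only the lower bounds use the next condition. It holds for the Gaussian kernel on $\mathbb R^d$, by taking points far apart.

**(A3)** There are $c+1$ points whose feature vectors have Gram matrix $\succeq I/4$.

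Operator norms are unmarked, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $\top$ denotes the adjoint. The constant $C$ may change from line to line. It is absolute in Section 2 and depends only on $c$ in Section 3.

### 2.2 Existing bounds

Theorem 1 of [12] bounds the error, with probability $1-\zeta$, by

$$\frac{\sqrt{\sum_i\mathcal C_\zeta(n_i)^2}}{\operatorname{minsing}(\bar A)}(1+Q)+Q\,\mathcal C_\zeta(n_u).\tag{1}$$

Here $\mathcal C_\zeta(n)\ge2/\sqrt n$, $\bar A=[\mu\rho_1,\dots,\mu\rho_M]$, and $Q=\operatorname{maxsing}[\hat\rho_1,\dots,\hat\rho_M]/\operatorname{minsing}[\hat\Phi_1,\dots,\hat\Phi_M]$.

For instance-labeled data, Dussap, Blanchard and Chérief-Abdellatif [5] have a sharper bound. It is linear in $1/\operatorname{sep}(\hat\mu)$, where $\hat\mu$ collects the empirical class means.

### 2.3 Our model

We estimate the class means by weighted regression, as in [9, 14, 15], and then match the test mean, as in [5, 11]:

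$$G=\sum_in_i\hat\rho_i\hat\rho_i^\top,\qquad \hat\mu=\sum_in_i\hat\Phi_i\hat\rho_i^\top G^{-1},\qquad \hat\rho_u\in\arg\min_{\theta\in\Delta_c}\|\hat\mu\theta-\hat\Phi_U\|.$$

If $G$ is singular we output any point of $\Delta_c$.

### 2.4 Main results for exact counts

**THEOREM 1.** *Assume (A1) and condition on training labels for which $G$ is invertible. With probability at least $1-\zeta$,*

$$\|\hat\rho_u-\rho_u\|\le\frac{1+\sqrt{2\ln(1/\zeta)}}{\operatorname{sep}(\hat\mu)}\sqrt{\rho_u^\top G^{-1}\rho_u+\frac1{n_u}}.$$

Suppose every class has positive probability in some training set, and put

$$\bar G=\mathbb EG=\sum_i\big[(n_i-1)\rho_i\rho_i^\top+\operatorname{diag}\rho_i\big],\qquad L=\max_y(\bar G^{-1})_{yy}.$$

**THEOREM 2.** *Fix any such sizes $n_i$ and proportions $\rho_i$.*

*(a) Under (A1) and (A2),*

$$\mathbb E\|\hat\rho_u-\rho_u\|^2\le C\,\frac{L+1/n_u}{\kappa^2}+C\Big(\frac{cL}{\kappa^2}\Big)^2.$$

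*(b) Assume (A3) and $\kappa\le1/64$. For every estimator there are $\rho_u$ and class distributions satisfying (A2) for which its mean squared error is at least*

$$\frac1C\min\Big\{1,\frac{\min(L,1/c)+1/n_u}{\kappa^2}\Big\}.$$

#### 2.4.1 Properties of the bounds

*Optimality.* If $L\le\kappa^2/c^2$, the minimax risk is $\min\{1,(L+1/n_u)/\kappa^2\}$ up to absolute constants. Since the loss never exceeds 2, the risk is always determined within a factor $Cc$.

*Many sets.* Let all sets have size $n$. The singular values of $\bar A$ are at most $\sqrt M$, so (1) is at least $2/\sqrt n$ for every $M$. In contrast, $L\le1/\min_y\sum_i\rho_{iy}$. Thus the training term of Theorem 2 vanishes as sets are added, even when all $\rho_i$ equal one interior point of $\Delta_c$.

*Conditioning.* Take $M=c$ large sets of size $n$ and features in $\mathbb R^c$. Let $\mu$ and $[\rho_1,\dots,\rho_c]$ fix $\mathbf 1$ and scale $\mathbb T$ by $\kappa$ and $\lambda\le1$ respectively. Theorem 1 then replaces an error of order at least

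$$\frac{\sqrt c}{\kappa^2\lambda^2\sqrt n}+\frac1{\kappa\lambda\sqrt{n_u}}\qquad\text{by}\qquad\frac1{\kappa\lambda\sqrt n}+\frac1{\kappa\sqrt{n_u}}.$$

#### 2.4.2 Proof of Theorems 1 and 2(a)

Given the training labels,

$$\hat\mu-\mu=\sum_{i,j}(\Phi(x_{ij})-\mu e_{y_{ij}})(G^{-1}\hat\rho_i)^\top.\tag{2}$$

So $\hat\mu\rho_u-\hat\Phi_U$ is a linear combination of independent centered feature vectors. Its squared coefficients sum to $V=\rho_u^\top G^{-1}\rho_u+1/n_u$, and its mean squared norm is at most $V$. Changing one instance changes its norm by at most twice the absolute coefficient. By McDiarmid's inequality, the norm exceeds $\sqrt V+z$ with probability at most $e^{-z^2/(2V)}$.

The point $\hat\mu\hat\rho_u$ is the projection of $\hat\Phi_U$ onto the convex set $\hat\mu\Delta_c$, which contains $\hat\mu\rho_u$. Hence

$$\operatorname{sep}(\hat\mu)\|\hat\rho_u-\rho_u\|\le\|\hat\mu\rho_u-\hat\Phi_U\|,\tag{3}$$

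and Theorem 1 follows. □

We will use the Marcinkiewicz–Zygmund inequality: for independent centered $V_j$ in a Hilbert space,

$$\mathbb E\Big\|\sum_jV_j\Big\|^{2k}\le C\,\mathbb E\Big(\sum_j\|V_j\|^2\Big)^k,\qquad k=1,2,4.\tag{4}$$

**LEMMA 1.** *$G\succeq\bar G/2$ with probability at least $1-C(cL)^2$.*

*Proof.* We may assume $L\le1$. Write $\sqrt{n_i}\,\bar G^{-1/2}\hat\rho_i=r_i+\xi_i$, where $r_i$ is the mean. The numbers $\tau_i=\|r_i\|^2+\mathbb E\|\xi_i\|^2$ sum to $c$. The vector $\sqrt{n_i}\,\xi_i$ is a sum of $n_i$ independent centered terms of norm at most $2\sqrt L$. So (4) gives $\mathbb E\|\xi_i\|^{2k}\le CL^{k-1}\min(L,\tau_i)$.

Now $\bar G^{-1/2}G\bar G^{-1/2}-I=\sum_i\Gamma_i$, where $\Gamma_i=r_i\xi_i^\top+\xi_ir_i^\top+\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top$. We have

$$\mathbb E\|\Gamma_i\|_F^2\le CL\tau_i,\qquad \mathbb E\|\Gamma_i\|_F^4\le C(L^2\tau_i^2+L^3\tau_i).$$

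By (4), $\mathbb E\|\sum_i\Gamma_i\|_F^4\le C(cL)^2$. Apply Markov's inequality. □

On the event of Lemma 1, $\operatorname{tr}G^{-1}\le2cL$, and convexity gives $V\le2L+1/n_u$. By (2) and (4), the conditional mean of $\|\hat\mu-\mu\|_F^4$ is at most $C(\operatorname{tr}G^{-1})^2$. Therefore $\operatorname{sep}(\hat\mu)\ge\kappa/2$ except with probability $C(cL/\kappa^2)^2$. Use (3) when both events hold, and bound the loss by 2 otherwise. This proves Theorem 2(a). □

#### 2.4.3 Proof of Theorem 2(b)

We use Le Cam's method in the following form. If a smooth family of laws has Fisher information at most $J$ for $t\in[0,t_1]$, its endpoints are at total variation distance $\mathrm{TV}\le t_1\sqrt J/2$. If their targets are at distance $\Delta$, every estimator has mean squared error at least $\Delta^2(1-\mathrm{TV})/4$ at one of them. Dots denote derivatives in $t$.

Given its counts, a set is a randomly ordered sample of independent instances with different laws. The next lemma bounds the information in such a sample.

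**LEMMA 2.** *Let $x_1,\dots,x_n$ be independent on a finite set. Let their densities $p_j$ with respect to a fixed probability $P_0$ be smooth in $t$, with values in $[1/2,3/2]$. Put $g_j=\dot p_j$ and $\bar g=\frac1n\sum_jg_j$. The Fisher information of the unordered sample satisfies*

$$J\le2n\|\bar g\|^2_{L^2(P_0)}+\frac8n\sum_j\|g_j\|^2_{L^2(P_0)}.$$

*Proof.* Let $\psi$ be the score of the unordered sample. Put $\psi_j(x)=\mathbb E[\psi\mid x_j=x]$ and $\psi_{jk}(x,x')=\mathbb E[\psi\mid x_j=x,x_k=x']$. Differentiating the expectation of the fixed function $\psi$ gives $J=\mathbb E\psi^2=\sum_j\int\psi_jg_j\,dP_0$. Since $\psi$ is symmetric, so is $\psi_{jk}$, and

$$\psi_j(x)=\psi_k(x)+\int\psi_{jk}(x,x')(p_k-p_j)(x')\,dP_0(x')\qquad(k\ne j).$$

Substitute this and average over all $k$, the case $k=j$ being trivial. We obtain $J=\mathbb E[\psi W]$, where

$$W=\sum_k\frac{\bar g}{p_k}(x_k)+\frac1n\sum_{j\ne k}\frac{g_j}{p_j}(x_j)\,\frac{p_k-p_j}{p_k}(x_k).$$

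Thus $J\le\mathbb EW^2$. Every factor in $W$ is centered, so terms with different index sets are orthogonal. A single-index term has second moment at most $2\|\bar g\|^2$, and the $(j,k)$ product has second moment at most $4\|g_j\|^2$. Grouping $(j,k)$ with $(k,j)$ costs a factor 2. □

Number the classes so that $(\bar G^{-1})_{11}=L$. As in [14], we perturb in the direction $h=\bar G^{-1}e_1/L$. It satisfies $h_1=1$, $|h_y|\le1$ and $h^\top\bar Gh=1/L$. Put

$$\gamma=16\kappa,\qquad t_1=\min\{\gamma,c^{-1/2},\sqrt{L/10}\},\qquad\beta=\gamma e_1+th\quad(0\le t\le t_1).$$

Then $|\beta_y|\le1/2$ and $\gamma\le\beta_1-\beta_2\le3\gamma$. Name the points in (A3) $2,\dots,c,+,-$. Let $P_y$ give mass $1/2$ to the point $\max(y,2)$ and mass $(1\pm\beta_y)/4$ to $\pm$.

*Separation.* For $\theta\in\mathbb T$ put $\theta'=(\theta_1+\theta_2,\theta_3,\dots,\theta_c)$. The Euclidean norm $N$ of $\sum_y\theta_yP_y$ satisfies $N^2=\|\theta'\|^2/4+(\beta^\top\theta)^2/8$. Also

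$$\beta^\top\theta=(\beta_1-\beta_2)\theta_1+(\beta_2,\dots,\beta_c)\cdot\theta',\qquad\|(\beta_2,\dots,\beta_c)\|\le1.$$

Hence $|\theta_1|\le5N/\gamma$ and $\|\theta\|\le\sqrt2|\theta_1|+\|\theta'\|\le8N/\gamma$. By (A3), $\|\mu\theta\|\ge N/2\ge\kappa\|\theta\|$.

*Information.* Reveal the labels of all training instances outside $\{+,-\}$. The law of these instances, their labels and the counts does not depend on $t$. Suppose $k\ge1$ instances of set $i$ remain. Apply Lemma 2 to them with $P_0$ uniform and $g_j=\pm h_{y_j}$, and average over their labels. Their information is at most

$$2(k-1)(\rho_i^\top h)^2+10\sum_y\rho_{iy}h_y^2.$$

The total is therefore at most $10h^\top\bar Gh=10/L$.

*Target.* Let $\rho_u=(1-\lambda)e_1+\lambda e_2$ with $\lambda=t/(\beta_1-\beta_2)\in[t/(3\gamma),1]$. Since $\beta^\top\rho_u=\gamma$, the test law does not depend on $t$. Le Cam's method gives risk at least $t_1^2/(C\gamma^2)$.

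Finally, fix $t=0$ and let $\lambda$ vary freely. Only the test law changes, and its Fisher information is at most $n_u\gamma^2$. This gives

$$\text{risk}\ \ge\ C^{-1}\min\{1,1/(\kappa^2n_u)\}.\tag{5}$$

The larger of the two bounds proves Theorem 2(b). □

## 3. PRESERVING LABEL PRIVACY

As in [12], the instances are public and the owner of set $i$ releases a randomized function of $\eta_i$. We allow the owners to act in turn, and each may use all instances and all earlier releases. For every value of these side inputs, the output laws of owner $i$ must satisfy

$$\Pr\nolimits_\eta(\mathcal E)\le e^{\epsilon_i}\Pr\nolimits_{\eta'}(\mathcal E)+\delta_i$$

for all events $\mathcal E$ and all counts $\eta,\eta'$ that differ by a change of one label. We allow $\epsilon_i=\infty$, which means no privacy.

The Laplace mechanism [6] releases $q_i$, obtained by adding independent Laplace noise of scale $2/(\epsilon_in_i)$ to each coordinate of $\hat\rho_i$. It satisfies the condition with $\delta_i=0$.

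Given $v\in(0,1]$, define

$$a_i=\kappa^2n_iv,\qquad b_i=\epsilon_i^2n_i^2v,\qquad m_i=\min\{a_i,b_i,a_ib_i\},\qquad m=\sum_im_i,\qquad w_i=\frac{m_i}m.$$

One can read $a_i$ and $b_i$ as the signal-to-noise ratios of the features and of the released counts. The proportions $\rho_i$ are unknown. We assume a quantitative form of the spanning condition of [12]:

**(A4)** $\sum_iw_i\rho_i\rho_i^\top\succeq vI$.

With equal sizes and privacy levels, this says that the $c$-th singular value of $[\rho_1,\dots,\rho_M]$ is at least $\sqrt{Mv}$.

### 3.1 Estimation under privacy constraints

Put $\Psi=(\Phi,1)$, and define $\mu_+$, $\hat\Psi_i$ and $\hat\Psi_U$ from $\Psi$ as before. Applying (A2) to $\theta-(\mathbf 1^\top\theta)e_1$ gives

$$\kappa\|\theta\|\le\|\mu\theta\|+2|\mathbf 1^\top\theta|\le3\|\mu_+\theta\|\qquad(\theta\in\mathbb R^c).$$

So there is a linear map $B_*$ with $B_*\mu_+=I$ and $\|B_*\|\le3/\kappa$.

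We look for such a map by matching features and counts against an instrument, which for each set is the less noisy of the two. Let $\mathcal I_1=\{i:b_i\ge a_i\}$ and $\mathcal I_2=\{i:b_i<a_i\}$. For $i\in\mathcal I_2$, let $\Psi_i'$ and $\Psi_i''$ be the averages of $\Psi$ over the first $\lfloor n_i/2\rfloor$ instances and over the rest. For a linear map $B$ into $\mathbb R^c$ define the $c\times c$ matrices

$$F_1=\sum_{\mathcal I_1}w_i(B\hat\Psi_i)q_i^\top,\qquad T_1=\sum_{\mathcal I_1}w_i\Big(q_iq_i^\top-\frac{8}{\epsilon_i^2n_i^2}I\Big),$$

$$F_2=\sum_{\mathcal I_2}w_i(B\Psi_i'')(B\Psi_i')^\top,\qquad T_2=\sum_{\mathcal I_2}w_i\frac{n_iq_i(B\Psi_i')^\top-\operatorname{diag}q_i}{n_i-1}.$$

The correction in $T_2$ is needed because the counts include the labels behind $\Psi_i'$. A ridge regression puts the two groups on a common scale:

$$\Lambda=(T_1+vI/12)^{-1}F_1^\top,\qquad F=F_1\Lambda+F_2,\qquad T=T_1\Lambda+T_2.$$

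We solve

$$\min_{B,\Theta}\|\Theta\|\quad\text{subject to}\quad F=(I+\Theta)T,\quad F+F^\top\succeq vI,\quad\|B\|\le3/\kappa,\tag{6}$$

and output $\tilde\rho_u=\operatorname{Proj}_{\Delta_c}(B\hat\Psi_U)$. If the inverse does not exist or (6) is infeasible, we output any point of $\Delta_c$. We may take $B$ to vanish on the orthogonal complement of the training averages. The program is then finite-dimensional, and its minimum is attained when it is feasible.

### 3.2 Main result for private counts

**THEOREM 3.** *Assume (A1), and let $n_iv\ge4$ for all $i$. There is a constant $C$, depending only on $c$, with the following properties.*

*(a) Under (A2) and (A4), the Laplace mechanism and the estimator (6) satisfy*

$$\mathbb E\|\tilde\rho_u-\rho_u\|^2\le C\min\Big\{1,\frac1m+\frac1{\kappa^2n_u}\Big\}.$$

*(b) Assume (A3), $\max(\kappa,v)\le1/C$, $\max_iw_i\le1/c$ and $\delta_i\le m_i/n_i^3$. If $c=2$, assume also that $\max(a_i,b_i)\ge1$ for all $i$. For all private mechanisms and every estimator, there are class distributions and proportions satisfying (A2) and (A4) for which the mean squared error is at least*

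$$\frac1C\min\Big\{1,\frac1m+\frac1{\kappa^2n_u}\Big\}.$$

Part (a) uses $n_iv\ge4$ only for $i\in\mathcal I_2$.

#### 3.2.1 Consequences for the data publisher

For $M\ge c$ sets with a common size $n$ and privacy level $\epsilon$, the condition on $w_i$ holds automatically. The minimax risk is then of order

$$\min\Big\{1,\ \frac1{\kappa^2n_u}+\frac1{\kappa^2vMn}\Big(1+\frac{\kappa^2}{\epsilon^2n}+\frac1{\epsilon^2n^2v}\Big)\Big\}.$$

- Privacy changes the training term by only a constant factor exactly when $\epsilon\gtrsim\max\{\kappa/\sqrt n,\,1/(n\sqrt v)\}$.
- In that range, for given $v$, only the total size $Mn$ matters. Below it, fewer and larger sets are better.
- The error tends to zero with $n$ and $\epsilon$ fixed, as $M$ and $n_u$ grow. The privacy term in Lemma 4 of [12] grows with $M$.
- No Dirichlet, interactive or feature-dependent mechanism improves on the rate of Laplace noise when $\delta$ is small. This concerns rates at fixed $c$, and does not contradict the experiments of [12] with $\delta=0.05$.

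#### 3.2.2 Proof of Theorem 3(a)

Put $\pi_i=\hat\rho_i$ on $\mathcal I_1$ and $\pi_i=\rho_i$ on $\mathcal I_2$. Define

$$S_k=\sum_{\mathcal I_k}w_i\pi_i\pi_i^\top,\qquad S=S_1+S_2,\qquad H_k=(S_k+vI/12)^{1/2},\qquad D=\sum_{\mathcal I_2}\frac{w_i\operatorname{diag}\rho_i}{n_i-1}.$$

Since $(n_i-1)v\ge3$ on $\mathcal I_2$, we have $\|D\|\le v/3$.

Let $S_0$ be the matrix in (A4), and let $N=\sum_{\mathcal I_1}w_i(\hat\rho_i-\rho_i)\rho_i^\top$. Then $S\succeq S_0+N+N^\top$. Because $m_i\le n_iv$,

$$\mathbb E\|S_0^{-1/2}NS_0^{-1/2}\|_F^2\le\sum_i\frac{w_i^2}{n_iv}\rho_i^\top S_0^{-1}\rho_i\le\frac cm.$$

So $S\succeq0.9vI$ except with probability $C/m$. From now on we condition on labels in $\mathcal I_1$ for which this holds. In particular $vI/12\preceq H_k^2\preceq2S$.

Write $O(z)$ for a matrix of norm at most $Cz$; the order of factors matters. For a candidate $B$, put $A=B\mu_+$ and $Y=S^{1/2}A^\top$. We must show that a solution of (6) has $A$ close to $I$. Lemma 3 expands the two groups of moments, and Lemma 4 merges them.

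**LEMMA 3.** *There is a random variable $X\ge0$ with $\mathbb EX^2\le C/m$ such that, simultaneously for all $\|B\|\le3/\kappa$,*

$$F_1=AZ_1+O(X\sqrt v)H_1,\qquad T_1=Z_1+O(X\sqrt v)H_1,\qquad Z_1=S_1+H_1O(X\sqrt v),$$

$$F_2=AZ_2+\mathcal N,\qquad T_2=Z_2+D(A-I)^\top+\mathcal N,\qquad Z_2=S_2A^\top+H_2O(X\sqrt v).$$

*Here $Z_1=\sum_{\mathcal I_1}w_i\pi_iq_i^\top$ and $Z_2=\sum_{\mathcal I_2}w_i\pi_i(B\Psi_i')^\top$. Each $\mathcal N$ denotes a matrix of the form $O(X\sqrt v)Y+O(Xv)$.*

*Proof.* Put $f_i=q_i-\pi_i$, and

$$(\xi_i,\nu_i)=\begin{cases}\big((\hat\Psi_i-\mu_+\pi_i)/\kappa,\ f_i\big),&i\in\mathcal I_1,\\[2pt] \big((\Psi_i''-\mu_+\pi_i)/\kappa,\ (\Psi_i'-\mu_+\pi_i)/\kappa\big),&i\in\mathcal I_2.\end{cases}$$

These vectors are centered, and independent across $i$. By (4), the squared $L^4$ norms of $\xi_i$ and $f_i$ are at most $Cv/\min(a_i,b_i)$. By the choice of the groups, that of $\nu_i$ is at most $Cv/\max(a_i,b_i)$.

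We use two kinds of sums of independent centered terms.

(i) If $\mathbb E\|g_i\|^2\le Cv/m_i$, then

$$\mathbb E\Big\|v^{-1/2}\sum_{\mathcal I_k}w_ig_i\pi_i^\top H_k^{-1}\Big\|_F^2\le\frac Cm\operatorname{tr}(H_k^{-2}S_k)\le\frac Cm.$$

This applies to $g_i=\xi_i,f_i,\nu_i$, and on $\mathcal I_2$ to $\frac{n_i}{n_i-1}f_i$.

(ii) If $\mathbb E\|\Gamma_i\|_F^2\le Cv^2/m_i$, then $\mathbb E\|v^{-1}\sum_{\mathcal I_k}w_i\Gamma_i\|_F^2\le C/m$. Since $m_i\le a_ib_i$, this applies to $\xi_i\nu_i^\top$, whose factors are independent, and to $f_i\nu_i^\top-\mathbb Ef_i\nu_i^\top$. On $\mathcal I_2$ it also applies to the latter multiplied by $\frac{n_i}{n_i-1}$, to $\frac{\pi_i\nu_i^\top}{n_i-1}$, and to $\frac{\operatorname{diag}f_i}{n_i-1}$.

Let $X$ be the total of the norms of these normalized sums. It does not depend on $B$.

For the first group, $Z_1-S_1=\sum w_i\pi_if_i^\top$ and

$$F_1-AZ_1=\kappa B\sum w_i\xi_i(\pi_i+\nu_i)^\top,\qquad T_1-Z_1=\sum w_i(f_i\pi_i^\top+f_i\nu_i^\top-\mathbb Ef_i\nu_i^\top).$$

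The first line of the lemma follows, since $O(Xv)=O(X\sqrt v)H_1$.

For the second group, $B\Psi_i'=A\pi_i+\kappa B\nu_i$ and $B\Psi_i''=A\pi_i+\kappa B\xi_i$. Together with $H_2A^\top=O(1)Y$, this gives the claims for $Z_2$ and $F_2$. Each instance is correlated only with its own label, so

$$n_i\,\mathbb E[f_i\nu_i^\top](\kappa B)^\top=(\operatorname{diag}\pi_i-\pi_i\pi_i^\top)A^\top.$$

It follows that $T_2-Z_2-D(A-I)^\top$ equals

$$\sum_{\mathcal I_2}\frac{w_i}{n_i-1}\Big[n_if_i\pi_i^\top A^\top+\big(n_i(f_i\nu_i^\top-\mathbb Ef_i\nu_i^\top)+\pi_i\nu_i^\top\big)(\kappa B)^\top-\operatorname{diag}f_i\Big].$$

By (i) and (ii), this has the form $\mathcal N$. □

Below we work on the event $X\le x_0$, where $x_0>0$ is sufficiently small and depends only on $c$. Its complement has probability at most $C/m$.

**LEMMA 4.** *There is a symmetric matrix $K$ with $0\preceq K\preceq I/10$ such that, for all $\|B\|\le3/\kappa$, the matrix $Z=Z_1\Lambda+Z_2$ satisfies*

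$$F=AZ+\mathcal N,\qquad T=Z+D(A-I)^\top+\mathcal N,\qquad Z=S^{1/2}\big[(I-K+O(X))Y+O(X\sqrt v)\big].$$

*Proof.* Write $H=H_1$. The matrices $\sqrt vH^{-1}$, $H^{-1}S_1H^{-1}$, $HS^{-1/2}$ and $S^{-1/2}H$ are all $O(1)$. By Lemma 3,

$$T_1+vI/12=H(I+O(X))H,\qquad H^{-1}F_1^\top=H^{-1}S_1A^\top+O(X)Y+O(X\sqrt v).$$

The first matrix is invertible, and $H^{-1}S_1A^\top=O(1)Y$. Hence

$$H\Lambda=H^{-1}S_1A^\top+O(X)Y+O(X\sqrt v).$$

Thus $O(X\sqrt v)H\Lambda$ has the form $\mathcal N$, which gives the formulas for $F$ and $T$. Moreover,

$$Z_1\Lambda=(S_1H^{-1}+HO(X))H\Lambda=S_1H^{-2}S_1A^\top+S^{1/2}\big[O(X)Y+O(X\sqrt v)\big].$$

Add $Z_2$ and take $K=S^{-1/2}(S_1-S_1H^{-2}S_1)S^{-1/2}$. The middle factor lies between $0$ and $vI/12$, and $S\succeq0.9vI$, so $0\preceq K\preceq I/10$. □

Since $AS^{1/2}=Y^\top$, Lemma 4 gives, for unit vectors $\theta$,

$$\theta^\top F\theta=(Y\theta)^\top(I-K)Y\theta+O(X)\big(\|Y\theta\|^2+v\big).$$

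For $B_*$ we have $\|Y\theta\|^2\ge0.9v$, so $B_*$ satisfies $F+F^\top\succeq vI$. Conversely, every $B$ with $\|B\|\le3/\kappa$ that satisfies this constraint has $\|Y\theta\|\ge0.7\sqrt v$ for all unit $\theta$. For such $B$ we have $O(X\sqrt v)=O(X)Y$, and therefore

$$Z=S^{1/2}(I-K+O(X))Y,\qquad\|Z^{-1}\|\le2/v,\qquad\mathcal NZ^{-1}=O(X).$$

With $\Xi=D(A-I)^\top Z^{-1}$, this yields

$$FZ^{-1}=A+O(X),\qquad TZ^{-1}=I+\Xi+O(X),\qquad\|\Xi\|\le\tfrac23\|A-I\|.\tag{7}$$

At $B_*$ we have $A=I$, so (7) shows that (6) is feasible with $\Theta=FT^{-1}-I=O(X)$. A minimizer therefore has $\|\Theta\|\le CX\le1/4$. For that minimizer, (7) and $F=(I+\Theta)T$ give

$$A-I=(I+\Theta)\Xi+O(X),\qquad\text{so}\qquad\|A-I\|\le\tfrac56\|A-I\|+CX.$$

Hence $\|A-I\|\le CX$, and

$$\|\tilde\rho_u-\rho_u\|\le CX+\frac3\kappa\|\hat\Psi_U-\mu_+\rho_u\|.$$

The last norm has second moment at most $1/n_u$. The excluded events have probability at most $C/m$, and the loss is at most 2. This proves Theorem 3(a). □

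#### 3.2.3 Proof of Theorem 3(b)

We construct one path of problems along which set $i$ carries Fisher information at most $Cm_i$. Privacy enters through the following lemma.

**LEMMA 5.** *Let a count vector $\eta$ have a positive law, smooth in $t$, whose score is bounded by $\ell_0$ in absolute value. Suppose that, at a given $t$, a random variable $W$ and a count vector $\eta'$ with the same total satisfy*

$$\frac d{dt}\mathbb E\psi(\eta)=\mathbb E\big[W(\psi(\eta')-\psi(\eta))\big]\quad\text{for every function }\psi.$$

*Put $k=\|\eta-\eta'\|_1/2$ and $\chi(\eta)=\mathbb E[|W|(e^{\epsilon k}-1)\mid\eta]$. Every $(\epsilon,\delta)$-private release of $\eta$ has Fisher information*

$$J\le\mathbb E\chi^2+4\delta\ell_0\,\mathbb E\big[|W|ke^{\epsilon k}\big].$$

*Proof.* Let $p_\eta$ be the output densities with respect to a common measure, and let $\bar p=\mathbb Ep_\eta$. We have

$$|p_{\eta'}-p_\eta|\le(e^{\epsilon k}-1)p_\eta+g,\qquad g=(p_{\eta'}-e^{\epsilon k}p_\eta)_++(p_\eta-e^{\epsilon k}p_{\eta'})_+.$$

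Applying the privacy condition $k$ times gives $\int g\le2ke^{\epsilon k}\delta$.

By hypothesis $|\dot{\bar p}|\le\mathbb E[\chi p_\eta]+\mathbb E[|W|g]$. Also $|\dot{\bar p}|\le\ell_0\bar p$ and $(\mathbb E[\chi p_\eta])^2\le\bar p\,\mathbb E[\chi^2p_\eta]$. By Cauchy–Schwarz,

$$J=\int\frac{\dot{\bar p}^2}{\bar p}\le\sqrt{J\,\mathbb E\chi^2}+2\delta\ell_0\,\mathbb E[|W|ke^{\epsilon k}].$$

Bound the square root by $(J+\mathbb E\chi^2)/2$ and rearrange. □

**The path.** Let $t\in[0,1]$ and $u=\mathbf 1/c$. For $c\ge3$, let $R_t$ rotate $\mathbb T$ through angle $t$ in a fixed plane. For $c=2$, let $R_t=(1+t)I$. On $c$ of the points in (A3), put

$$P_y=u+2\kappa R_t(e_y-u).$$

For $\kappa\le1/(8c)$ these have densities in $[1/2,3/2]$ with respect to $u$, and (A2) holds. Proportions $u+\theta$ produce the instance law $u+2\kappa R_t\theta$.

Let $\rho_u=u+R_t^{-1}\theta_*/c$, where $\theta_*\in\mathbb T$ is a unit vector, lying in the plane of rotation if $c\ge3$. The test law does not depend on $t$, while $\|\rho_u(t)-\rho_u(0)\|\ge t/(2c)$.

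Draw $\omega_i$ independently and uniformly from the unit ball of $\mathbb T$. Set $\rho_i=u+r\omega_i'$, where $\omega_i'=\omega_i$ if $m_i=a_i$ and $\omega_i'=R_t^{-1}\omega_i$ otherwise. We now choose the radius $r\le1/(2c)$.

**Diversity.** Put $\Omega_i=(1,\omega_i')(1,\omega_i')^\top$, an operator on $\mathbb R\oplus\mathbb T$. The $\omega_i'$ are independent and have uniformly bounded densities on the unit ball, and almost every $c$-tuple of points is affinely independent. So there is $\lambda_1>0$, depending only on $c$, such that the average of any $c$ given $\Omega_i$ has least eigenvalue at least $\lambda_1$ with probability at least $0.95$.

Since $w_i\le1/c$, the vector $w$ is a convex combination of uniform vectors on $c$-element subsets. By Markov's inequality, with probability at least $0.9$ the subsets that satisfy the eigenvalue bound carry at least half the weight. On this event $\sum_iw_i\Omega_i\succeq\lambda_1I/2$.

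For $\theta=\theta_0\mathbf 1+\theta_\perp$ with $\theta_\perp\in\mathbb T$, we have $\theta^\top\rho_i=(\theta_0,r\theta_\perp)\cdot(1,\omega_i')$ and $\theta_0^2+r^2\|\theta_\perp\|^2\ge r^2\|\theta\|^2$. Take $r^2=2v/\lambda_1$, which is allowed when $v$ is small. Then for each $t$, (A4) holds with probability at least $0.9$.

**The information in one set.** We work under the unconditioned prior on the $\omega_i$ and drop the index $i$. Write $x$ for the list of instances of the set. There are three cases.

*Case 1: the minimum is $a$.* The law of $\eta$ does not depend on $t$. Given $\eta$, apply Lemma 2 with $g_j=2c\kappa\dot R_t(e_{y_j}-u)$. The unprotected pair $(x,\eta)$ has information at most

$$C\kappa^2\big(n\,\mathbb E\|\hat\rho-u\|^2+1\big)\le C\kappa^2(nr^2+2)\le Ca.\tag{8}$$

In the other two cases the law of $(x,\omega)$ does not depend on $t$. Given $(x,\omega)$, the labels are independent with probabilities

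$$\varphi_j(y)=\frac{\rho_yP_y(x_j)}{(u+2\kappa r\omega)_{x_j}}\ge\frac1{6c},\qquad|\dot\varphi_j(y)|\le C.$$

The score $\ell$ of $\eta$ given $x$ is a conditional mean of $\sum_j(\dot\varphi_j/\varphi_j)(y_j)$, so $|\ell|\le Cn$. We apply Lemma 5 conditionally on $x$ and then average over $x$.

*Case 2: the minimum is $b$, and $b<a$.* Then $\epsilon<1$. For $y<c$ define

$$W_y=\sum_j\mathbf 1\{y_j=c\}\,\dot\varphi_j(y)/\varphi_j(c).$$

Let $\eta^{-j}=\eta-e_{y_j}$, which is independent of $y_j$ given $(x,\omega)$. Since $\sum_y\dot\varphi_j(y)=0$, we have, conditionally on $(x,\omega)$,

$$\begin{aligned}\frac d{dt}\mathbb E\psi(\eta)&=\sum_j\sum_{y<c}\dot\varphi_j(y)\,\mathbb E\big[\psi(\eta^{-j}+e_y)-\psi(\eta^{-j}+e_c)\big]\\&=\sum_{y<c}\mathbb E\big[W_y\big(\psi(\eta+e_y-e_c)-\psi(\eta)\big)\big].\end{aligned}$$

We may average this over $\omega$ given $x$, because that law does not depend on $t$. So Lemma 5 applies with $y<c$ chosen uniformly, $W=(c-1)W_y$ and $\eta'=\eta+e_y-e_c$. If $\eta_c=0$, then $W=0$ and we take $\eta'=\eta$.

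Given $\omega$ alone, $W_y$ is a sum of $n$ independent bounded terms. Each has mean $\mathbb E[\dot\varphi_j(y)\mid\omega]=\dot\rho_y$, and $|\dot\rho_y|\le r$. Thus $\mathbb EW^2\le C(n^2r^2+n)\le Cn^2v$. The average information of the release is at most $C(b+\delta n^2)\le Cb$.

*Case 3: $ab<\min(a,b)$.* Then $a,b<1$, so $c\ge3$. By rotation invariance, $(x,\eta)$ has the same law as in Case 1, for every $t$. The law of $x$ does not depend on $t$, so (8) gives $\mathbb E\ell^2\le Ca$.

Let $\eta'$ be an independent copy of $\eta$ given $x$, and let $W=\ell(\eta')$. Lemma 5 applies because $\mathbb E[\ell\mid x]=0$. By Cauchy–Schwarz,

$$\mathbb E[\chi^2\mid x]\le\mathbb E[\ell^2\mid x]\;\mathbb E[(e^{\epsilon k}-1)^2\mid x].$$

Each $\varphi_j$ is within $Cr$ of its value at $\omega=0$. Apply Hoeffding's inequality to each copy given $x$ and its own $\omega$, and use $\sqrt n\le n\sqrt v$. For every $x$ and $z\ge0$ we get

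$$\Pr\big(k>Cn\sqrt v\,(1+z)\mid x\big)\le Ce^{-z^2}.$$

Since $\epsilon n\sqrt v=\sqrt b<1$, it follows that

$$\mathbb E[e^{\epsilon k}\mid x]\le C,\qquad\mathbb E[(e^{\epsilon k}-1)^2\mid x]\le\mathbb E[\epsilon^2k^2e^{2\epsilon k}\mid x]\le Cb.$$

The average information of the release is therefore at most $C(ab+\delta n^3)\le Cab$.

**Adding up.** Give the analyst the exact counts of the sets in Case 1. By (8), these counts and all the instances together carry information at most $C\sum_{i:\,m_i=a_i}m_i$.

Condition on them. The remaining count vectors are independent, and the law of each depends only on the instances of its own set. Each is also independent of the releases that precede its own. The conditional bounds in Cases 2 and 3 hold for every private mechanism, and hence for every value of the side inputs. The chain rule for Fisher information therefore bounds the total by $C_1m$, with $C_1$ depending only on $c$. The required regularity holds because instances and counts take finitely many values, with positive probabilities smooth in $t$.

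Take $t_1=\min\{1,(C_1m)^{-1/2}\}$. The laws of the observations at $0$ and $t_1$ are within total variation $1/2$. Conditioning each of the two priors on (A4) changes its law by at most $0.1$, so the distance is then at most $0.7$. Le Cam's method gives worst-case risk at least $C^{-1}\min\{1,1/m\}$.

The bound (5) holds for any training proportions satisfying (A4), and it still holds when the counts are replaced by private releases. The larger of the two bounds proves Theorem 3(b). □

## 4. RELATED WORK

Kernel mean matching for class ratios was analyzed in [11] and sharpened in [5], from which we take the separation in (A2). Vaz, Izbicki and Stern [16] give lower bounds for binary class ratio estimation. These works use instance labels and no privacy.

Regressing set means on proportions goes back to Goodman [9], and it underlies the mean map method [15]. Oliveira and Saporito [14] use the matrix $G$ and the direction $G^{-1}e_y$ to obtain minimax rates for class-conditional coverage. Their lower bound for observed counts requires conditions on the design. Theorem 1 is a short combination of this regression with the approach of [5]. The lower bound in Theorem 2 uses their direction, and Lemma 2 lets it hold for all sizes and proportions under (A1). Han and Niles-Weed [10] bound divergences between randomly permuted samples, which is close in spirit to that lemma.

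Learning predictors from noisy aggregate labels is studied in [3, 13], and minimax rates for label privacy with individual labels in [17]. These results do not concern the ratios of a shifted population. Subtracting a known noise covariance is classical [8], and it was applied to private data in [7]. Using one noisy measurement as an instrument for another is also classical [8], as is sample splitting for instruments [1]. Our estimator chooses the instrument set by set and corrects for counts that cannot be split.

Bounding the Fisher information of private messages and summing by the chain rule follows [2, 4]. In particular, Case 2 is an analogue of the $n^2\epsilon^2$ bound of Cai, Chakraborty and Vuursteen [4]. We know of no earlier lower bound for the private problem of [12], or of an earlier appearance of the product term $a_ib_i$ in it.

## 5. CONCLUSION

We replaced the error bound of [12] by minimax rates for exact and for private counts. In the private case each set contributes $\min\{a_i,b_i,a_ib_i\}$, and Laplace noise attains the resulting rate.

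Theorem 3 leaves several questions open. We have not optimized its dependence on $c$. Its lower bound does not cover $n_iv<4$, two classes with both $a_i<1$ and $b_i<1$, or owners who use individual instance–label pairs. The estimator (6) takes $\kappa$ and $v$ as inputs, and we give no efficient algorithm for it.
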